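# On the Number of Relays Needed in MIMO Multi-Hop Channels with Memoryless Nonlinear Forwarding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $n$ source antennas send i.i.d. Gaussian symbols to an $n$-antenna destination through $L$ clusters of $k\ge n$ non-cooperating relay antennas. The hops are i.i.d. Rayleigh fading and known only to the destination, and each stage has transmit power $P$. All antennas of a cluster apply the same function to each received symbol. This may be any measurable function of at most linear growth. We first let $n\to\infty$ with $k/n$ and the functions fixed, then optimize the functions, and finally let $L\to\infty$. For $P$ between a constant multiple of $L$ and $L^2$, we prove that the mutual information scales linearly in $n$ if and only if $k/n$ is at least of order $(L^2/P)/\log(eL^2/P)$. At the power that keeps the destination SNR of amplify-and-forward constant, the critical ratio is therefore $L/\log L$, whereas amplify-and-forward needs order $L$. The optimal order is attained by placing clusters of rarely firing threshold detectors between amplifying clusters.

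## I. Introduction

We consider a chain of wireless hops that connects $n$ non-cooperating source antennas to a destination with $n$ antennas. Between them lie $L$ clusters of $k$ relay antennas. Each cluster hears only its predecessor, its antennas do not cooperate, and only the destination knows the channel. The cheapest relay for such a network treats each received symbol on its own, and the standard choice is to amplify it.

Borade, Zheng and Gallager [1] showed for $k=n$ that amplification retains all spatial degrees of freedom if $L$ is negligible compared with the logarithm of the signal-to-noise ratio (SNR). Wagner and Wittneben [2] held the destination SNR constant, which takes a transmit power $P$ proportional to $L$. They found that $k/n$ has to grow linearly in $L$, and proposed to regard relays and power as two resources against the same loss. Relays that quantize and code over long blocks do much better: they get by with bounded $k/n$ and $P$ proportional to $L$ [3], [4].

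These results leave two questions open. Is the linear law of [2] caused by the linearity of the relays or by their lack of memory? And at what rate can relays be exchanged for power when any symbol-by-symbol operation is allowed?

Memoryless nonlinear relays have been studied for single-antenna networks [5]. For chains of Gaussian channels of fixed dimension and power, Polyanskiy and Wu [6] bounded the decay of information and showed the value of rare strong pulses. Their bounds deteriorate with dimension and power, both of which grow here. Capacity approximations within an additive constant per relay do not settle the questions either, because the rate per relay tends to zero.

We answer both questions in the order of limits used in [2]. For $P$ between a constant multiple of $L$ and $L^2$, the necessary and sufficient ratio $k/n$ is of order
$$\frac{L^2/P}{\log(eL^2/P)} .$$
In the setting of [2], nonlinear relays thus improve on the linear law by a factor $\log L$, and by no more. The scheme that achieves this is simple. Most clusters amplify, and at regular intervals a cluster transmits only from the few antennas whose input exceeds a high threshold.

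A second contribution concerns the relation to deep random neural networks, which such a channel resembles [7]. For fixed depth and fixed activation functions, their mutual information is given by a variational formula. It was predicted in [8] and proved for one layer in [9], for two in [10], and for any number of layers by Chen and Xia [11]. We determine the order at which the optimum of this formula over all activations vanishes with the depth. The main tool is a new inequality for a single relay, Lemma 1(b). It is modelled on the square-root growth of Gaussian noise sensitivity [12], [13], but applies to the mutual information of an arbitrary function observed in noise.

## II. Notation

The superscript $^H$ denotes conjugate transposition. We write $\mathcal{CN}(0,\sigma^2)$ for the circularly symmetric complex Gaussian law, $\varphi$ for the real standard normal density and $Q$ for its tail. Mutual information and differential entropy are $I$ and $h$. Logarithms are natural, and $u^+=\max\{u,0\}$. The letter $c$ stands for a positive absolute constant that may change from line to line. The symbols $\mathcal O$, $\Omega$ and $\Theta$ have their usual meaning.

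Finally, we define
$$\chi(u)=\begin{cases}1,&u\le 1,\\ (1+\log u)/u,&u\ge1,\end{cases}\qquad \psi(u)=\begin{cases}u-1-\log u,&u\le 1,\\0,&u\ge 1.\end{cases}$$
Note that $\chi(u)$ is nonincreasing and $u\chi(u)$ is nondecreasing.

## III. Transmission Protocol & System Model

We number the clusters from the source to the destination and set $k_0=k_{L+1}=n$ and $k_1=\dots=k_L=k\ge n$. Stage $l$ transmits the vector $\mathbf x_l/\sqrt{k_l}$. The source vector $\mathbf x_0$ has i.i.d. $\mathcal{CN}(0,P)$ entries, where $P\ge1$. The hops and the relay operations are
$$\mathbf y_l=\frac{\mathbf H_l\mathbf x_{l-1}}{\sqrt{k_{l-1}}}+\mathbf z_l\quad(1\le l\le L+1),\qquad \mathbf x_l=f_l(\mathbf y_l)\quad (1\le l\le L).$$
All entries of the matrices $\mathbf H_l$ and of the noise vectors $\mathbf z_l$ are independent $\mathcal{CN}(0,1)$. The function $f_l:\mathbb C\to\mathbb C$ acts on each entry separately.

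By the law of large numbers, the transmit power of stage $l$ converges for $n\to\infty$ to
$$q_0=P,\qquad q_l=\mathsf E|f_l(y)|^2,\quad y\sim\mathcal{CN}(0,1+q_{l-1}).$$
We call $f_1,\dots,f_L$ *admissible* if they are Borel measurable, each $|f_l(y)|/(1+|y|)$ is bounded, and $q_l\le P$ for all $l$. Our bounds will not depend on the growth constants.

Amplify-and-forward is the choice $f_l(y)=\sqrt\alpha\,y$ with $\alpha=P/(1+P)$. Its destination SNR is $\alpha^{L+1}/(1-\alpha^{L+1})$. Holding this equal to a constant $\mathsf{snr}$ requires
$$P\sim \frac{L}{\log(1+1/\mathsf{snr})}.\tag{1}$$

## IV. Ergodic Capacity & Large Antenna Limit

The destination knows all channel matrices. For fixed $L$, $P$ and admissible functions, we let $n\to\infty$ with $k/n\to\beta\ge1$ and define
$$C_\infty=\lim_{n\to\infty}\frac1n\, I(\mathbf x_0;\mathbf y_{L+1}\mid \mathbf H_1,\dots,\mathbf H_{L+1}).$$
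The limit exists by Theorem 1 below. We denote its supremum over all admissible functions by $C^*(L,\beta,P)$.

Throughout, "capacity" refers to this quantity with Gaussian source symbols. We omit the pre-log factor due to the scheduling of time slots, which does not depend on the relay functions. *Linear capacity scaling* means that $C^*$ stays bounded away from zero as $L\to\infty$.

## V. Preliminaries From Information Theory

### A. Standard Facts

Let $X$ be a complex random vector of finite power and let $w$ be independent standard complex Gaussian noise. We use the following facts, also in conditional form.

- **(F1)** The derivative of $I(X;\sqrt rX+w)$ in $r$ is the minimum mean square error of $X$, which is nonincreasing in $r$ [14].
- **(F2)** For scalar $X$, the function $\exp I(X;\sqrt rX+w)$ is concave in $r$. It is the perspective of the entropy power, whose concavity in the noise variance is due to Costa [15].
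- **(F3)** For $\xi\sim\mathcal{CN}(0,1)$ and any observation $O$, the Gaussian rate-distortion bound gives $\mathsf E|\mathsf E[\xi|O]|^2\le1-e^{-I(\xi;O)}\le I(\xi;O)$.
- **(F4)** For bounded real $V(O_1,O_2)$, the Donsker–Varadhan inequality gives $I(O_1;O_2)\ge\mathsf EV-\log\mathsf E_\otimes e^V$, where $\mathsf E_\otimes$ refers to the product of the marginals.

### B. The Scalar Channel of One Relay

Fix a cluster $l$ and write $f=f_l$ and $S=1+q_{l-1}$. Let $(v_t)_{0\le t\le S}$ be a complex Brownian motion run backwards, so that $v_S=0$ and $y=v_0\sim\mathcal{CN}(0,S)$. Then
$$y=v_t+\sqrt t\,\xi_t,$$
where $\xi_t\sim\mathcal{CN}(0,1)$ is independent of $(v_s)_{s\ge t}$. Thus $v_t$ describes the relay input up to an error of variance $t$.

We call $o_i=\sqrt rf(y)+w_i$, with independent $\mathcal{CN}(0,1)$ noises $w_i$, *looks* at the relay output. Taking $M$ looks is equivalent to taking one look with parameter $Mr$. Define
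$$\Psi(t,r)=I(y;o_1\mid v_t),\qquad R(t,d)=\sup_{r\ge0}\{\Psi(t,r)-rd\}.$$
We write $R_l$ when the cluster matters.

Put $g_t=\mathsf E[\xi_t|o_1,v_t]$. The variable $v_t$ is a Gaussian observation of $y$ with parameter $1/t-1/S$, and
$$\Psi=I(y;o_1)-I(y;v_t)+I(y;v_t|o_1).$$
Hence (F1) and (F3) give
$$t\,\partial_t\Psi(t,r)=\mathsf E|g_t|^2\le\Psi(t,r).\tag{2}$$
So $\Psi$ is nondecreasing in $t$ and $\Psi/t$ is nonincreasing.

The function $R$ is nonnegative, nondecreasing in $t$ and nonincreasing in $d$. From $\Psi\le\log(1+rq_l)$ we obtain
$$R(t,q_l)=0,\qquad R(t,d)\le\log(P/d)\quad\text{for }d\le P.\tag{3}$$
For an amplifier, $\Psi=\log(1+\alpha tr)$, and therefore
$$R(t,d)=\psi\big(d/(\alpha t)\big).\tag{4}$$

### C. Concatenated Nonlinear Vector Channel

**Theorem 1.** *For admissible relay functions, define $N_l$ on $[0,q_{l-1}]$ by*
$$N_{L+1}(d)=\frac{\log(1+d)}\beta,\qquad N_l(d)=\min_{0\le d'\le q_l}\{R_l(1+d,d')+N_{l+1}(d')\}.$$
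*Then each $N_l$ is concave and nondecreasing, and*
$$\frac{C_\infty}{\beta}=\min_{0<d\le P}\Big\{\frac{\psi(d/P)}\beta+N_1(d)\Big\}-N_1(0).\tag{5}$$

This is a form of the multi-layer formula of [8]–[11], and we do not claim it as new. The theorem of [11] assumes real matrices, bounded inputs and bounded smooth functions, so we prove the version needed here in the Appendix.

We call a sequence $d_l\in[0,q_l]$ a *path*, and $R_l(1+d_{l-1},d_l)$ its *cost* in cluster $l$. Formula (5) compares two cheapest paths. The one that starts at zero accounts for the output entropy caused by noise alone. The other also accounts for the source.

## VI. Capacity Scaling

The following theorem is our main result. The limit $n\to\infty$ has already been taken in all of its statements.

**Theorem 2.** *Consider the channel of Section III with $\beta\ge1$ and $P\geq1$. There is an absolute constant $c_1$ for which the following hold.*

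*(i) If $P\le L^2$, then*
$$C^*(L,\beta,P)\le c_1\,\beta\,\frac P{L^2}\log\frac{eL^2}P .$$

*(ii) For every $\gamma>0$ there are $c_2>0$ and $L_0$, depending only on $\gamma$, such that for $L\ge L_0$ and $\gamma L\le P\le L^2$,*
$$C^*(L,\beta,P)\ge c_2\min\Big\{1,\ \beta\,\frac P{L^2}\log\frac{eL^2}P\Big\}.$$

*(iii) Amplify-and-forward satisfies $C_\infty\le c_1\beta\,(P/L^4)^{1/3}$.*

In the range $\gamma L\le P\le L^2$, parts (i) and (ii) show that the capacity scales linearly if and only if
$$\beta\in\Omega\Big(\frac{L^2/P}{\log(eL^2/P)}\Big).$$
Below this threshold they determine $C^*$ up to a constant factor. For example, if $P=L^a$ with $1\le a<2$, the critical ratio is $L^{2-a}/\log L$.

Under the normalization (1), the critical ratio is $L/\log L$. Part (iii) then reads $C_\infty\in\mathcal O(\beta/L)$, so the rate of amplify-and-forward vanishes at that ratio. We include (iii) because the converse in [2] is stated for $L\in\Omega(\beta^{1+\varepsilon})$, which does not distinguish $L/\log L$ from $L$.

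## VII. Asymptotic Analysis

We prove Theorem 2 from three lemmas. The first concerns a single relay, the second a block of consecutive clusters, and the third a threshold detector. The first relies on two technical estimates, Lemmas 4 and 5, which are stated and proved in the Appendix.

**Lemma 1.** *Let $0<t\le\lambda t\le S$, $d\ge0$, $0\le\eta\le1/4$ and $K\ge1$. Every admissible relay function satisfies*

*(a) $R(t,(1-\eta)d)\le2R(t,d)+4\eta^2$,*

*(b) $R(\lambda t,\lambda d)\le c\,\big(\sqrt{K\lambda}\,R(t,d)+e^{-K}\big)$.*

Inequality (2) alone gives $R(\lambda t,\lambda d)\le\lambda R(t,d)$. Part (b) essentially replaces $\lambda$ by its square root while keeping the second argument exactly $\lambda d$. This exactness matters, because any constant factor in that argument would compound over the hops.

**Proof.** Let $\kappa=R(t,d)$, which we may assume finite. Then $\Psi(t,r)\le\kappa+rd$ for all $r$.

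(a) The function $G(u)=\log(2e^u-1)$ is increasing and concave on $[0,\infty)$, with slope at most $2$. By (F2) and Jensen's inequality,
$$\Psi(t,2r)\le G(\Psi(t,r))\le2\kappa+G(rd).$$
The function $G(u)-2(1-\eta)u$ is maximal at $u=\log\frac{1-\eta}{1-2\eta}\le2\eta$. Its value there is at most $2\eta u\le4\eta^2$, which proves (a).

(b) Put $T=\lambda t$ and $\Phi(s,r)=\Psi(s,r)-rsd/t$. We have to bound $\Phi(T,2r)$ for every $r$, and may assume that it is positive. Since $\Phi(s,2r)/s$ is nonincreasing, we then have $\Phi(s,2r)>0$ for all $s\in[t,T]$. Consequently
$$0\le\delta_s:=I(o_1;o_2\mid v_s)=2\Phi(s,r)-\Phi(s,2r)\le2\Phi(s,r).\tag{6}$$
We derive a differential inequality for $\Phi(\cdot,r)$. Let
$$K_s=2K\sqrt{T/s},\qquad\epsilon_s=\sqrt{K_st/s}.$$

If $\epsilon_s>1/8$, then (2) gives
$$\partial_s\Phi\le\Phi/s\le\kappa/t\le8\epsilon_s\kappa/t.$$

If $\epsilon_s\le1/8$, set
$$M=\lfloor1/(8\epsilon_s)\rfloor\ge1/(16\epsilon_s),\qquad u=g_s\,1\{|g_s|^2\le K_s\}.$$
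Conditionally on $(v_s,v_t)$, apply Lemma 4 to $\xi_t$ and the function $\sqrt{t/s}\,u$, whose modulus is at most $\epsilon_s\le1/(8M)$. The Brownian bridge identity $\mathsf E[\xi_t|y,v_s]=\sqrt{t/s}\,\xi_s$ shows that $\mathsf E[\bar u\xi_t]=\sqrt{t/s}\,\mathsf E|u|^2$. Averaging the conclusion of Lemma 4 therefore yields
$$\frac ts\,\mathsf E|u|^2\le\frac{\Psi(t,Mr)}M+64M\frac{t^2}{s^2}\,\mathsf E\big(\mathsf E[|u|^2\mid v_s,v_t]\big)^2 .$$
The first term on the right is at most $\kappa/M+rd$. By Jensen's inequality and Lemma 5, applied conditionally on $v_s$, the last expectation is at most
$$\mathsf E\big(\mathsf E[|u|^2\mid v_s,y]\big)^2\le7K_s\delta_s.$$
Moreover, $\mathsf Ee^{3|g_s|^2/4}\le\mathsf Ee^{3|\xi_s|^2/4}=4$ implies
$$\mathsf E|g_s|^2\le\mathsf E|u|^2+16e^{-K_s/2}.$$

Combining these bounds with (2) and (6), we obtain in both cases
$$\partial_s\Phi\le\frac{16\epsilon_s\kappa}t+\frac{16e^{-K_s/2}}s+\frac{112\,\epsilon_s1\{\epsilon_s\le1/8\}}s\,\Phi .$$
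Since $\epsilon_s$ is proportional to $s^{-3/4}$,
$$\int_0^T\epsilon_s\,ds=4\sqrt{2KtT},\qquad\int_{\{\epsilon_s\le1/8\}}\epsilon_s\frac{ds}s\le\frac16 .$$
Also $\int_0^Te^{-K_s/2}\,ds/s\le2e^{-K}$. Gronwall's inequality and $\Phi(t,r)\le\kappa$ now give
$$\Phi(T,r)\le e^{19}\big(\kappa+64\sqrt{2K\lambda}\,\kappa+32e^{-K}\big).$$
Finally, $\Phi(T,2r)\le2\Phi(T,r)$ by (6). $\blacksquare$

For the converse we track the quantities
$$a_l=N_l(q_{l-1})-N_l(0).$$
By (3), $N_l(q_{l-1})\le N_{l+1}(q_l)$. Since costs are nonnegative, $N_l(0)\ge N_{l+1}(0)$. Choosing $d=P$ in (5), we get
$$C_\infty/\beta\le a_1\le a_2\le\dots\le a_{L+1}\le\log(1+P).\tag{7}$$

**Lemma 2.** *For all $l,m\ge1$ with $l+m\le L+1$,*
$$a_l\le\log^+\frac P{m^2}+c\,\chi\Big(\frac{m^2}P\Big)+c\,(a_{l+m}-a_l).$$

**Proof.** Let $\Delta=a_{l+m}-a_l$. We show that the cheapest path from zero costs at most $\Delta$ within the block. We then steer a path from $q_{l-1}$ towards it.

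*The path from zero.* Let $d_{l-1}=0,d_l,d_{l+1},\dots$ attain $N_l(0)$, and put $\kappa_j=R_j(1+d_{j-1},d_j)$. We have $N_l(0)-N_{l+m}(0)\le\Delta$. For $l\le j<l+m$ we also have
$$N_l(0)=\kappa_l+\dots+\kappa_j+N_{j+1}(d_j),\qquad N_{j+1}(d_j)\ge N_{j+1}(0)\ge N_{l+m}(0).$$
Hence
$$\sum_{j=l}^{l+m-1}\kappa_j\le\Delta,\qquad N_{j+1}(d_j)-N_{j+1}(0)\le\Delta.\tag{8}$$
By concavity and monotonicity of $N_{j+1}$, it follows that
$$N_{j+1}(D)\le2N_{j+1}(d_j)-N_{j+1}(0)\le N_l(0)+\Delta\quad\text{for }D\le\min\{2d_j,q_j\}.\tag{9}$$

*The second path.* Fix $P'\in[1,P]$ and an integer $\nu\ge16$ such that $P'=P$ or $\nu=16$. Fix also a cluster $j_0>l$. Set $D_j=q_j$ for $l-1\le j<j_0-1$, and $D_{j_0-1}=\min\{q_{j_0-1},P'\}$. By (3), this part costs at most $\log(P/P')$.

For $j=j_0+i$ with $i\ge0$, define
$$\eta_i=\frac4{i+\nu},\qquad\mu_i=\frac{(D_{j-1}-d_{j-1})^+}{1+d_{j-1}},\qquad D_j=\min\{q_j,\,(1-\eta_i)(1+\mu_i)d_j\}.$$
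Both parts of Lemma 1, with $\lambda=1+\mu_i$ and $K=2\log(i+\nu)$, give
$$R_j(1+D_{j-1},D_j)\le c\sqrt{(1+\mu_i)\log(i+\nu)}\;\kappa_j+c\,\eta_i^2.\tag{10}$$

We have $\mu_0\le P'$ and $D_j-d_j\le(1-\eta_i)\mu_id_j$. If $\mu_{i+1}>0$, then
$$\frac1{\mu_{i+1}}=\frac{d_j}{D_j-d_j}+\frac1{D_j-d_j}\ge\frac1{(1-\eta_i)\mu_i}+\frac1P .$$
As $(1-\eta_i)^{-1}\ge\big(\frac{i+1+\nu}{i+\nu}\big)^4$, iteration yields
$$\frac1{\mu_i}\ge\frac1{P'}\Big(\frac{i+\nu}\nu\Big)^4+\frac1P\sum_{i'=1}^i\Big(\frac{i+\nu}{i'+\nu}\Big)^4 .$$
If $\nu=16$, keep only the first term. If $P'=P$, keep also the terms with $i'\le\nu$. In either case
$$\mu_i\le\bar\mu_i:=\frac{16P'}{i+1}\Big(\frac\nu{i+\nu}\Big)^3.\tag{11}$$

Let $i_*$ be the first index with $\bar\mu_{i_*}\le1$. At $j=j_0+i_*$ we have $D_j\le2d_j$, so (9) applies provided that $j<l+m$. With $\omega_i=\sqrt{(1+\bar\mu_i)\log(i+\nu)}$, adding up the costs gives
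$$a_l\le\log\frac P{P'}+\frac c\nu+c\sum_{i=0}^{i_*}\omega_i\kappa_{j_0+i}+\Delta.\tag{12}$$

*Choice of the parameters.* Consecutive values of $\bar\mu_i$ differ by a factor less than $3$, so $\bar\mu_i\ge1/3$ for $i\le i_*$. Thus $W=\sum_{i\le i_*}\omega_i$ satisfies
$$i_*+1\le W\le2\sum_{i\ge0}\sqrt{\bar\mu_i\log(i+\nu)}\le c_0\sqrt{P'\nu\log\nu}$$
with an absolute constant $c_0\ge1$. Suppose that
$$m^2\ge4c_0^2P'\nu\log\nu.\tag{13}$$
Then there are $m-1-i_*\ge W$ possible values of $j_0$. By (8), the sum in (12) is at most $\Delta$ on average over them. Hence
$$a_l\le\log(P/P')+c/\nu+c\Delta.\tag{14}$$

Let $c_3=64c_0^2\log16$. There are three cases.

- If $m^2\ge c_3P$, take $P'=P$ and the largest $\nu$ allowed by (13). Then $1/\nu\le c\chi(m^2/P)$.
- If $c_3\le m^2<c_3P$, take $\nu=16$ and $P'=m^2/c_3$.
- If $m^2<c_3$, use $a_l\le\log(1+P)$ from (7).

In the last two cases $\chi(m^2/P)\ge\chi(c_3)$, which absorbs the additive constants. $\blacksquare$

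For the lower bound, consider a cluster with $q_{l-1}=P$. A *detector* with firing probability $p$ is the function
$$f(y)=\sqrt{P/p}\cdot1\big\{\operatorname{Re}y>\theta\sqrt{(1+P)/2}\big\},\qquad Q(\theta)=p.$$
It has transmit power $q_l=P$.

**Lemma 3.** *Let $K=\log(1/p)\ge120$. A detector satisfies*

*(a) $R(t,0)\le c\,pK\big(\sqrt{\tau/K}+\tau\big)$ for $\tau=t/(1+P)\in(0,1)$,*

*(b) $R(t,d)\ge pK/120$ for $t\ge(1+P)/2$ and $d\le0.9P$.*

**Proof.** Given $v_t$, the detector fires with probability $\pi=Q(u)$, where $u=(\theta-V)/\sqrt\tau$ and $V\sim\mathcal N(0,1-\tau)$.

(a) The cost $R(t,0)$ is at most the mean binary entropy of $\pi$. This entropy is at most $c(1+|u|)\varphi(u)$. Multiplying the two Gaussian densities gives
$$\mathsf E[(1+|u|)\varphi(u)]=\sqrt\tau\,\varphi(\theta)\,\mathsf E[1+|u'|]\le\sqrt\tau\,\varphi(\theta)(2+\sqrt\tau\,\theta),$$
where $u'\sim\mathcal N(\sqrt\tau\theta,1-\tau)$. The claim follows from $\varphi(\theta)\le2\theta p$ and $\theta^2\le2K$.

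(b) By monotonicity we may take $\tau=1/2$. Choose $r$ such that $\sigma:=rP/p=K/6$. Let $\mathsf P_0$ and $\mathsf P_1$ be the laws of a look at a silent and a firing detector, and let $\mathcal L=d\mathsf P_1/d\mathsf P_0$. Then $\mathsf E_1\log\mathcal L=\sigma$ and $\mathsf E_1\mathcal L=e^{2\sigma}=p^{-1/3}$. Keeping only the contribution of the firing state to the mutual information, we get
$$\Psi(t,r)\ge\mathsf E\big[\pi\big(\sigma-\mathsf E_1\log(1-\pi+\pi\mathcal L)\big)\big]\ge p\sigma-p^{-1/3}\,\mathsf E\pi^2 .$$
By Nelson's theorem [16], conditional expectation between Gaussians of correlation $\rho$ is a contraction from $L^{1+\rho^2}$ to $L^2$. With $\rho^2=1/2$ this gives $\mathsf E\pi^2\le p^{4/3}$. Hence
$$R(t,d)\ge p\sigma-p-0.9\,p\sigma=pK/60-p\ge pK/120.\qquad\blacksquare$$

**Proof of Theorem 2.** We treat the three parts in turn.

**Part (i).** Write $\ell_u=\log^+(P/u^2)$ and $\chi_u=\chi(u^2/P)$. Lemma 2 can be rearranged as
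$$a_l\le(1-\vartheta)\ell_m+\chi_m+\vartheta a_{l+m}\tag{15}$$
with an absolute constant $\vartheta<1$. If $0<\rho\le1$ and $u'\ge\rho u$, then
$$\chi_{u'}\le\rho^{-2}\chi_u,\qquad\ell_{u'}\le\ell_u+2\rho^{-2}\log(1/\rho)\,\chi_u.\tag{16}$$
The second inequality holds because $\ell_{u'}>0$ forces $\chi_u\ge\rho^2$.

Fix $\varepsilon\in(0,1/4)$ with $\vartheta'=\vartheta(1-2\varepsilon)^{-2}<1$. We show by induction on $u$ that, for a large absolute constant $A$,
$$a_{L+1-u}\le\ell_u+A\chi_u,\qquad1\le u\le L.$$
For $u<1/\varepsilon$ this follows from (7). Otherwise take $m=\lceil\varepsilon u\rceil\le2\varepsilon u$. Then (15), the hypothesis for $u-m$, and (16) give
$$a_{L+1-u}\le\ell_u+(c+\vartheta'A)\chi_u.$$
This closes the induction if $A\ge c/(1-\vartheta')$. For $u=L$ and $P\le L^2$ we have $\ell_L=0$, and (7) gives the claim.

**Part (ii).** Let $\Lambda=L^2/P\in[1,L/\gamma]$ and $m=\lceil1/\chi(\Lambda)\rceil$. Then $m\le2/\chi(\Lambda)$ and $m(1+\log m)\ge\Lambda/2$. With $c$ the constant of Lemma 3(a), put
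$$\epsilon=c\Big(\sqrt{\frac m{P(1+\log m)}}+\frac mP\Big),\qquad\text{so that}\qquad\frac{\epsilon L}m\le c\Big(\sqrt2+\frac1\gamma\Big).\tag{17}$$
The ratio $m/P$ tends to zero uniformly in the stated range. For $L\ge L_0$ we therefore have $m\le P$ and $\epsilon\le1/480$.

We place detectors in the clusters $l_j=L-(J-j)m$, $j=1,\dots,J$, where $J=\lceil L/m\rceil$. All other clusters amplify. The firing probabilities $p_j<1/e$ are defined by
$$p_j\log\frac1{p_j}=b_j:=e^{-120}\min\Big\{\frac1\beta,\frac1m\Big\}\,(1-240\epsilon)^{J-j}.$$
In particular, $\log(1/p_j)\ge120+\log m$.

Consider the path from $d_0=0$ that takes $d_l=\alpha(1+d_{l-1})$ at amplifiers and $d_l=0$ at detectors. It is free at amplifiers by (4), and it reaches each detector with $1+d_{l-1}\le m$. Lemma 3(a) gives, for every $j$,
$$N_1(0)\le\epsilon\sum_{i\le j}b_i+N_{l_j+1}(0)\le\frac{b_j}{240}+N_{l_j+1}(0).\tag{18}$$

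Now let $d_0,\dots,d_L$ be a path attaining the minimum in (5). We claim that, for some $j$, this minimum is at least $b_j/120+N_{l_j+1}(0)$.

- If $d_0\le0.9P$, the source term is at least $\psi(0.9)/\beta\ge b_1/120$. Take $j=1$.
- If $d_0>0.9P$ and $d_{l_j}>0.9P$ for all $j$, the destination term is at least $\beta^{-1}\log(1+0.9P)\ge b_J/120$. Take $j=J$ and note that $N_{L+1}(0)=0$.
- Otherwise, let $j$ be the first index with $d_{l_j}\le0.9P$. If $d_{l_j-1}\ge P/2$, Lemma 3(b) shows that this detector costs at least $b_j/120$. If not, the path has dropped by more than $0.4P$ across fewer than $m$ amplifiers. By (4), $\psi(u)\ge(1-u)^2/2$ for $u\le1$, and $d\le\alpha(1+d)\le P$, an amplifier step from $d$ to $d'<d$ costs at least $(d-d')^2/(2P^2)$. By the Cauchy–Schwarz inequality, these amplifiers cost at least $0.08/m\ge b_j/120$.

In the first and third cases, the part of the path after cluster $l_j$ contributes at least $N_{l_j+1}(0)$. This proves the claim. Subtracting (18), we obtain
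$$\frac{C_\infty}\beta\ge\frac{b_1}{240}\ge\frac{e^{-120}}{240}\min\Big\{\frac1\beta,\frac1m\Big\}\,e^{-480\epsilon L/m}.$$
Part (ii) follows from (17) and $m\le2/\chi(\Lambda)$.

**Part (iii).** For amplifiers, (4) gives $R(\lambda t,\lambda d)=R(t,d)$. The right-hand side of (10) can then be replaced by $2\kappa_j+4\eta_i^2$. With $j_0=l+1$, inequality (14) holds as soon as $m\ge i_*+2$. By (11), the condition $m^4\ge256P'\nu^3$ suffices for this.

Choosing $P'$ and $\nu$ as in Lemma 2, with this condition in place of (13), yields
$$a_l\le c\,(P/m^4)^{1/3}+c\,(a_{l+m}-a_l).$$
The induction of part (i), without $\ell_u$ and with $(P/u^4)^{1/3}$ in place of $\chi_u$, gives the claim. $\blacksquare$

## VIII. Conclusion

We have determined how relays can be exchanged for power in a long MIMO multi-hop channel with symbol-by-symbol forwarding. For powers between a constant multiple of $L$ and $L^2$, linear capacity scaling requires, and is achieved with, of order $(L^2/P)/\log(eL^2/P)$ relays per cluster and source antenna. When $P$ is proportional to $L$, linearity of the relays costs a factor $\log L$. The remaining factor $L/\log L$ persists for every admissible choice of memoryless functions.

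The results assume Rayleigh fading, Gaussian source symbols and one function per cluster, and they take the antenna limit first. We have not optimized the constants, and those in the lower bound are far too small to guide a practical design.

## Appendix

**Lemma 4.** *Let $\xi\sim\mathcal{CN}(0,1)$ and let $o_1,o_2,\dots$ be conditionally i.i.d. given $\xi$. If $M\ge1$ is an integer and $u=u(o_1)$ satisfies $|u|\le1/(8M)$, then*
$$2\operatorname{Re}\mathsf E[\bar u\xi]-\mathsf E|u|^2\le\frac1MI(\xi;o_1,\dots,o_M)+64M\big(\mathsf E|u|^2\big)^2 .$$

**Proof.** Let $O_1$ and $O_2$ be two disjoint groups of $M$ observations, and let $U_j$ be the sum of $u(o_i)-\mathsf Eu$ over group $j$. Put $\mu=\mathsf E|u|^2$ and
$$a=\mathsf E[\bar U_1U_2]=M^2\operatorname{Var}(\mathsf E[u|\xi]).$$
Then $|U_j|\le1/4$, $0\le a\le1/64$ and $\mathsf E|U_j|^2\le M\mu+a$. By (F3), with $U=U_1+U_2$,
$$I(\xi;O_1,O_2)\ge2\operatorname{Re}\mathsf E[\bar U\xi]-\mathsf E|U|^2\ge4M\operatorname{Re}\mathsf E[\bar u\xi]-2M\mu-4a.$$
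Next apply (F4) to $V=8\operatorname{Re}\bar U_1U_2$. Since $|V|\le1/2$, we have $e^V\le1+V+V^2$. Also $\mathsf E_\otimes V=0$, so
$$I(O_1;O_2)\ge8a-64(M\mu+a)^2\ge4a-128M^2\mu^2 .$$
By conditional independence, the two left-hand sides add up to $2I(\xi;O_1)$. Dividing by $2M$ proves the lemma. $\blacksquare$

**Lemma 5.** *Let $o_1,o_2$ be two looks at a square-integrable function of $\xi\sim\mathcal{CN}(0,1)$. Let $K\ge1$, $g=\mathsf E[\xi|o_1]$, $u=g\,1\{|g|^2\le K\}$ and $\zeta=\mathsf E[|u|^2\mid\xi]$. Then*
$$\mathsf E\zeta^2\le7K\,I(o_1;o_2).$$

**Proof.** Put $I_1=I(\xi;o_1)$ and $\delta=I(o_1;o_2)=2I_1-I(\xi;o_1,o_2)$. By (F2) and (F3),
$$\delta\ge2I_1-\log(2e^{I_1}-1)=-\log\big(1-(1-e^{-I_1})^2\big)\ge(\mathsf E|g|^2)^2\ge(\mathsf E\zeta)^2 .$$
Apply (F4) to
$$V=\frac2{5K}|u(o_1)|^2|u(o_2)|^2\le\frac{|u(o_1)|^2+|u(o_2)|^2}5 .$$
Using $e^V-1\le Ve^V$, we obtain
$$\mathsf E\zeta^2\le\tfrac52K\delta+\big(\mathsf E[|u|^2e^{|u|^2/5}]\big)^2 .$$
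Jensen's inequality gives $e^{|u|^2/5}\le\mathsf E[e^{|\xi|^2/5}|o_1]$, and $\mathsf E(e^{|\xi|^2/5}-1)^2=1/6$. Hence
$$\mathsf E[|u|^2e^{|u|^2/5}]\le\mathsf E[\zeta e^{|\xi|^2/5}]\le\mathsf E\zeta+\sqrt{\mathsf E\zeta^2/6}.$$
It follows that $\mathsf E\zeta^2\le\frac52K\delta+2\delta+\frac13\mathsf E\zeta^2$, which proves the lemma. $\blacksquare$

**Proof of Theorem 1.** We use the adaptive interpolation method [9], [17] and remove one hop at a time, as in [11]. Implied constants may depend on $L$, $P$, $\beta$ and the relay functions. If some $q_l$ is zero, both sides of (5) vanish, so we assume $q_l>0$. In Steps 1–4 the relay functions are Lipschitz.

*Step 1: Reduction to one hop.* Feed stage $l$ with $\mathbf y_l=\mathbf v+\sqrt d\,\boldsymbol\xi+\mathbf z_l$, where $\mathbf v$ and $\boldsymbol\xi$ have independent $\mathcal{CN}(0,q_{l-1}-d)$ and $\mathcal{CN}(0,1)$ entries. Define
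$$N_l^{(n)}(d)=\frac1k\big[h(\mathbf y_{L+1}\mid\mathbf v,\mathbf H_{l+1},\dots,\mathbf H_{L+1})-n\log\pi e\big].$$
Clearly $N_{L+1}^{(n)}\to N_{L+1}$.

Fix $l\in\{0,\dots,L\}$ and write $k'=k_l$, $q=q_l$ and $N=(k/k')N_{l+1}^{(n)}$. Let the input of hop $l+1$ be $\mathbf x=f(\mathbf v+\sqrt t\,\boldsymbol\xi)$, with i.i.d. entries as in Section V-B. For $l=0$ we take $f(y)=y$ and $S=P$. We shall show that $N^{(n)}_{l+1}$ is concave, nondecreasing and $1$-Lipschitz, and that
$$\frac1{k'}\big[h(\mathbf y_{L+1}\mid\mathbf v,\mathbf H_{l+1},\dots,\mathbf H_{L+1})-n\log\pi e\big]=\min_{0\le d\le q}\{R(t,d)+N(d)\}+o(1).\tag{19}$$
For $l\ge1$, backward induction then gives $N_l^{(n)}\to N_l$, uniformly because of the Lipschitz bound. For $l=0$, the choices $t=P$ and $t=0$ have $R(t,d)=\psi(d/P)$ and $R=0$, respectively. Their difference is (5).

We also record a dual form of the minimum. Let $N^*(r)=\max_d\{N(d)-rd\}$. For concave nondecreasing Lipschitz $N$,
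$$\min_d\{R(t,d)+N(d)\}=\min_{r\ge0}\{\Psi(t,r)+N^*(r)\}.\tag{20}$$
For "$\ge$", take $r$ to be a supergradient of $N$ at $d$. For "$\le$", take $d=\partial_r\Psi(t,r)$. The first choice also shows that $r$ need not exceed the Lipschitz constant of $N$.

*Step 2: Interpolation.* For $0\le\tau\le1$, $0\le d\le(1-\tau)q$ and $r\ge0$, let
$$\mathbf y_{l+1}=\sqrt{\tau/k'}\,\mathbf H_{l+1}\mathbf x+\sqrt d\,\tilde{\boldsymbol\xi}+\sqrt{(1-\tau)q-d}\;\tilde{\mathbf v}+\mathbf z,\qquad\mathbf o=\sqrt r\,\mathbf x+\mathbf w,$$
with independent standard complex Gaussian vectors $\tilde{\boldsymbol\xi},\tilde{\mathbf v},\mathbf z,\mathbf w$. Let $Z$ be the conditional density of $(\mathbf y_{L+1},\mathbf o)$ given $\mathbf v$, $\tilde{\mathbf v}$ and the matrices. Put
$$F(\tau,d,r)=-\frac1{k'}\big[\mathsf E\log Z+(n+k')\log\pi e\big].$$
Then $F(1,0,0)$ is the left-hand side of (19), and $F(0,d,r)=\Psi(t,r)+N(d)$. The parameters enter through Gaussian densities, so $F$ is smooth in the interior of its domain.

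Let $\langle\cdot\rangle$ denote the posterior mean given all arguments of $Z$. Primes denote a second, independent posterior sample. Set $Q_x=\mathbf x'^H\mathbf x/k'$ and $Q_z=\mathbf z^H\mathbf z'/k'$. Then
$$F_r=q-\mathsf E\langle Q_x\rangle,\qquad F_d=\mathsf E\langle Q_z\rangle,$$
$$F_\tau=\operatorname{Re}\mathsf E\langle(q-Q_x)Q_z\rangle-\frac1{k'}\mathsf E\Big[\Big(\frac{\|\mathbf x\|^2}{k'}-q\Big)\big(\|\mathbf z\|^2-k_{l+1}\big)\log Z\Big].\tag{21}$$
The first identity is (F1). The others follow by Gaussian integration by parts in $-\mathsf E\int Z\log Z$. Indeed, for two samples, the terms containing $\mathbf H_{l+1}$ and $\tilde{\mathbf v}$ have covariance $\tau Q_x+(1-\tau)q-d$ per entry. The total variance for one sample is $\tau\|\mathbf x\|^2/k'+(1-\tau)q+1$.

We have $0\le F_r\le q$ and $0\le F_d=\mathsf E\|\langle\mathbf z\rangle\|^2/k'\le k_{l+1}/k'$. Increasing $r$ adds information, while increasing $d$ amounts to forgetting part of $\tilde{\mathbf v}$. Hence
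$$F_{rr}\le0,\qquad F_{dd}\le0,\qquad F_{rd}\ge0.\tag{22}$$
At $\tau=0$ this gives the stated properties of $N_{l+1}^{(n)}$.

*Step 3: Concentration.* We show that, for every fixed $\bar r$ and uniformly in $(\tau,d)$,
$$\int_0^{\bar r}|F_\tau-F_rF_d|\,dr\to0.\tag{23}$$

Let $\Gamma$ be the largest of the norms of the underlying Gaussian vectors and the operator norms of the matrices, divided by $\sqrt n$. All moments of $\Gamma$ are bounded. As the relay functions are Lipschitz, the Jacobian of $(\mathbf y_{L+1},\mathbf o)$ with respect to the underlying Gaussians has operator norm at most a polynomial in $\Gamma$.

The gradient of $\log Z$ in its own arguments is a posterior mean of vectors whose norm is at most $\sqrt n$ times such a polynomial, evaluated at the posterior sample. That sample has the same law as the true variables. The Gaussian Poincaré inequality thus gives $\operatorname{Var}\log Z=\mathcal O(n)$. The factor multiplying $\log Z$ in (21) is centered with bounded variance, so the last term of (21) is $\mathcal O(n^{-1/2})$.

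Since $Q_x$ and $Q_z$ have bounded moments, it remains to prove
$$\int_0^{\bar r}\mathsf E\big\langle|Q_x-\mathsf E\langle Q_x\rangle|\big\rangle\,dr\to0.$$
Realize $\sqrt r\,\mathbf o$ as $r\mathbf x$ plus a Brownian motion in $r$. Let $\hat{\mathbf x}_r$ and $\boldsymbol\Sigma_r$ be the posterior mean and covariance of $\mathbf x$. The filtering equation gives $\frac d{dr}\mathsf E\|\hat{\mathbf x}_r\|^2\ge\mathsf E\|\boldsymbol\Sigma_r\|_F^2$, so that $\int\mathsf E\|\boldsymbol\Sigma_r\|_F^2\,dr\le k'q$. Therefore the expectation of
$$\big\langle|Q_x-\langle Q_x\rangle|^2\big\rangle=\frac{\|\boldsymbol\Sigma_r\|_F^2+2\hat{\mathbf x}_r^H\boldsymbol\Sigma_r\hat{\mathbf x}_r}{k'^2}$$
has integral $\mathcal O(n^{-1/2})$.

To treat $\langle Q_x\rangle=\|\hat{\mathbf x}_r\|^2/k'$, put $\Xi_r=\log Z+\|\mathbf o\|^2$, which has variance $\mathcal O(n)$. By Itô's formula, $\Xi_r-\int_0^r\|\hat{\mathbf x}_s\|^2ds$ is a martingale whose increments have variance $\mathcal O(n)$. Moreover, for $s\ge r$,
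$$\mathsf E\|\hat{\mathbf x}_s-\hat{\mathbf x}_r\|^2=k'\big(F_r(r)-F_r(s)\big).$$
Comparing $\|\hat{\mathbf x}_r\|^2$ with its average over $[r,r+\sigma]$ gives
$$\mathsf E\big|\langle Q_x\rangle-\mathsf E\langle Q_x\rangle\big|=\mathcal O\Big(\frac1{\sigma\sqrt n}+\sqrt{F_r(r)-F_r(r+\sigma)}\Big).$$
The expression under the root has integral at most $q\sigma$. The choice $\sigma=n^{-1/4}$ proves (23).

*Step 4: Choice of the interpolation path.* Start at $\tau=1-\varepsilon$ from a uniformly distributed point $(d,r)\in(0,\varepsilon q)\times(0,\varepsilon)$. Solve $\dot d=-A$, $\dot r=-B$ down to $\tau=0$, where the functions $A,B$ satisfy $0\le A\le q$, $0\le B=\mathcal O(1)$ and $A_d+B_r\ge0$.

The solution stays in the domain of $F$. By Liouville's formula, its density never exceeds $1/(\varepsilon^2q)$. The first derivatives of $F$ are bounded, so (23) yields
$$F(1,0,0)=\mathsf E\Big[\Psi(t,\overline B)+N(\overline A)+\overline{F_rF_d-AF_d-BF_r}\Big]+\mathcal O(\varepsilon)+o(1),$$
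where bars denote time averages along the solution. Both of the following choices satisfy $A_d+B_r\geq0$ by (22).

- Take $A=d_*$ constant and $B=F_d$. The bracket equals $\Psi(t,\overline B)-\overline Bd_*+N(d_*)$, which is at most $R(t,d_*)+N(d_*)$.
- Take $A=F_r$ and $B=N'(F_r)$. Either $0<F_r<q$ throughout, or $F_r\equiv0$ and $B$ is constant, so the field is smooth. By Jensen's inequality, the bracket is at least the time average of $\Psi(t,B)+N(A)-AB=\Psi(t,B)+N^*(B)$.

Together with (20), letting $n\to\infty$ and then $\varepsilon\to0$ proves (19).

*Step 5: Measurable relay functions.* For $(\mathbf a,\mathbf b)$ independent of standard noise $\mathbf z\in\mathbb C^n$, we have the continuity estimate (cf. [18])
$$|h(\mathbf a+\mathbf z)-h(\mathbf b+\mathbf z)|\le2\sqrt{n\,\mathsf E\|\mathbf a-\mathbf b\|^2}.\tag{24}$$
Indeed, along $\mathbf y=\mathbf a+s(\mathbf b-\mathbf a)+\mathbf z$, the derivative of the entropy in $s$ is $2\operatorname{Re}\mathsf E\big[(\mathbf b-\mathbf a)^H\mathsf E[\mathbf z|\mathbf y]\big]$.

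By mollifying, cutting off and rescaling, choose Lipschitz functions $\tilde f_l\to f_l$ almost everywhere, with a common linear growth bound and the same powers $q_l$. By (24), the corresponding functions $\Psi$ converge uniformly for $r\le1$. By (20) and backward induction, the functions $N_l$ converge uniformly and keep their properties. So the right-hand side of (5) converges.

For the left-hand side, run both networks with the same source, matrices and noises. For any fixed Lipschitz function $g$,
$$\|\mathbf x_l-\tilde{\mathbf x}_l\|\le\|(f_l-g)(\mathbf y_l)\|+\operatorname{Lip}(g)\|\mathbf y_l-\tilde{\mathbf y}_l\|+\|(g-\tilde f_l)(\tilde{\mathbf y}_l)\|.$$
As $n\to\infty$, the normalized mean squares of the outer terms converge to squared $L^2$ distances under $\mathcal{CN}(0,1+q_{l-1})$. These are small if $g$ and $\tilde f_l$ are close to $f_l$. For the middle term,
$$\mathsf E\|\mathbf y_l-\tilde{\mathbf y}_l\|^2/k_l=\mathsf E\|\mathbf x_{l-1}-\tilde{\mathbf x}_{l-1}\|^2/k_{l-1}.$$
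By induction on $l$, the quantity $\limsup_n\mathsf E\|\mathbf y_{L+1}-\tilde{\mathbf y}_{L+1}\|^2/n$ tends to zero along the approximation. Applying (24) conditionally on the matrices, with and without $\mathbf x_0$, shows that the normalized mutual informations approach each other as well. $\blacksquare$

## References

[1] S. Borade, L. Zheng and R. Gallager, "Amplify-and-forward in wireless relay networks: Rate, diversity, and network size," *IEEE Trans. Inf. Theory*, 2007.

[2] J. Wagner and A. Wittneben, "On the distortion of the eigenvalue spectrum in MIMO amplify-and-forward multi-hop channels," arXiv:0708.3567, 2007.

[3] J. Wagner and A. Wittneben, "Capacity scaling of (long) non-regenerative MIMO multi-hop channels," *Proc. IEEE ISIT*, 2008.

[4] R. Kolte, A. Özgür and A. El Gamal, "Capacity approximations for Gaussian relay networks," *IEEE Trans. Inf. Theory*, 2015.

[5] K. S. Gomadam and S. A. Jafar, "Optimal relay functionality for SNR maximization in memoryless relay networks," *IEEE J. Sel. Areas Commun.*, 2007.

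[6] Y. Polyanskiy and Y. Wu, "Dissipation of information in channels with input constraints," *IEEE Trans. Inf. Theory*, 2016.

[7] M. Hua, I. Bergel and D. Gündüz, "Multi-layer MIMO relay as deep physical neural networks: Power amplifiers as activation functions," arXiv:2607.18354, 2026.

[8] A. Manoel, F. Krzakala, M. Mézard and L. Zdeborová, "Multi-layer generalized linear estimation," *Proc. IEEE ISIT*, 2017.

[9] J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *Proc. Natl. Acad. Sci. USA*, 2019.

[10] M. Gabrié, A. Manoel, C. Luneau, J. Barbier, N. Macris, F. Krzakala and L. Zdeborová, "Entropy and mutual information in models of deep neural networks," arXiv:1805.09785, 2018.

[11] H.-B. Chen and J. Xia, "Free energy of multi-layer generalized linear models," arXiv:2108.12615, 2021.

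[12] G. Kindler and R. O'Donnell, "Gaussian noise sensitivity and Fourier tails," *Proc. IEEE Conf. Computational Complexity*, 2012.

[13] M. Ledoux, "Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space," *Bull. Sci. Math.*, 1994.

[14] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[15] M. H. M. Costa, "A new entropy power inequality," *IEEE Trans. Inf. Theory*, 1985.

[16] E. Nelson, "The free Markoff field," *J. Funct. Anal.*, 1973.

[17] J. Barbier and N. Macris, "The adaptive interpolation method: A simple scheme to prove replica formulas in Bayesian inference," *Probab. Theory Relat. Fields*, 2019.

[18] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, 2016.
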